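# Tight Time Lower Bounds for Subgraph Weisfeiler-Lehman Tests via Products of Tree Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2023) sorted node-based subgraph GNNs into six classes of Subgraph Weisfeiler-Lehman tests (SWL), the strongest of which is $\mathsf{SSWL}$. Each test uses $O(nm)$ time per iteration and $O(n^2)$ memory on a graph with $n$ vertices and $m$ edges. We ask how far these costs can be lowered by an *arbitrary* algorithm with the same distinguishing power. Our main result is an *unconditional* and *tight* lower bound. On a deterministic word RAM, deciding whether $\mathsf{SSWL}$ distinguishes two bounded-degree graphs requires time $n^2/(\log n)^{O(1)}$, and time $O(n^2\log n)$ suffices. More generally, for every $k\ge2$, equivalence under localized $k$-WL and localized $k$-FWL on such graphs is *complete* for time $\tilde O(n^k)$ under quasilinear reductions, so its time exponent is exactly $k$. The best previous bounds of this kind concern standard $k$-FWL, start at $k=3$, and leave a gap of about $n^2$. For the five weaker classes, we show that a truly subquadratic algorithm would beat exhaustive search for circuit satisfiability. These five classes can be decided in polynomial time with linear memory, whereas a polynomial saving in memory for $\mathsf{SSWL}$ would carry over to every quadratic-time computation.

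## 1. Introduction

A subgraph GNN runs message passing on $n$ copies of its input graph, each with a different marked vertex. Much of the appeal of this design is its price. On sparse graphs a layer takes quadratic time, while a direct iteration of the 2-dimensional Folklore Weisfeiler-Lehman test (2-FWL) takes cubic time. Zhang et al. (2023) determined the expressiveness available at this price. The architectures they consider fall into six classes, with $\mathsf{SSWL}$ at the top, and a localized folklore test $\mathsf{SLFWL}(2)$ is stronger still at the same cost. They also asked what can be achieved within this computational budget.

Quadratic time is still prohibitive on large graphs, and it is not evident that it is necessary. The input has linear size, and the table of $n^2$ colors is only an intermediate object. *Can some other algorithm reproduce the distinguishing power of $\mathsf{SSWL}$ in substantially less time?*

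**A tight, unconditional lower bound.** We prove that no deterministic algorithm can. Deciding $\mathsf{SSWL}$-equivalence of two connected, uncolored, bounded-degree graphs takes time $n^2$ up to polylogarithmic factors (Theorem 3.2). The proof uses no hardness conjecture and does not assume that the algorithm refines colors. It shows that *every* quadratic-time computation can be encoded in a pair of graphs of quasilinear size.

**Localized WL tests of every order.** The same proof gives the exact exponent $k$ for the $\delta$-$k$-LWL test of Morris et al. (2020) and for $\mathsf{SLFWL}(k)$. The lower bound holds for every test between these two. It survives any constant aggregation radius and any structural features of bounded radius.

**The rest of the hierarchy.** All six classes need essentially quadratic time unless circuit satisfiability admits an exponential speedup (Theorem 6.1). Memory behaves differently. The bound $O(n^2)$ drops to $O(m)$ for the five classes below $\mathsf{SSWL}$, but a polynomial improvement for $\mathsf{SSWL}$ would give a general space-saving simulation of time-bounded computation (Proposition 6.2 and Corollary 6.3).

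**Technical Contributions.** The proof passes through products of $k$ tree automata. We first construct bounded-degree parity graphs on which a localized test explores exactly the reachable part of such a product. The graphs have size linear in the automata, although the product can have $n^k$ states. We then show that these products simulate random-access machines with polylogarithmic overhead, so that the upper and lower bounds hold in the same machine model. The two steps are closest to the work of Curticapean et al. (2026) and Heath et al. (2023), respectively, as discussed in Section 7.

## 2. Formalizing the Equivalence Problem

**Notations.** Graphs are finite, simple, undirected and connected. We write $\mathcal N(u)$ for the neighbors of $u$. For a tuple $\mathbf u=(u_1,\dots,u_k)$, the set $\mathcal N^r(\mathbf u)$ consists of the vertices within distance $r$ of some $u_i$, and $\mathbf u[i\to w]$ is $\mathbf u$ with its $i$-th entry replaced by $w$. Multisets are written $\{\!\{\cdot\}\!\}$. The integers $k\ge2$ and $r\ge1$ are constants, and $\tilde O$ hides polylogarithmic factors.

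Refinements run on two graphs in parallel until the joint partition is stable. We write $\mathsf A\preceq\mathsf B$ if $\mathsf B$ distinguishes every pair of graphs that $\mathsf A$ distinguishes.

**Subgraph WL tests.** These tests color pairs $(u,v)$, and the initial color records whether $u=v$. Vanilla SWL refines $\chi(u,v)$ by $\{\!\{\chi(u,w):w\in\mathcal N(v)\}\!\}$. Each stronger test adds one aggregation:

- $\mathsf{PSWL}$ adds $\chi(v,v)$;
- $\mathsf{GSWL}$ adds $\{\!\{\chi(w,v):w\in\mathcal V_G\}\!\}$;
- $\mathsf{SSWL}$ adds $\{\!\{\chi(w,v):w\in\mathcal N(u)\}\!\}$.

The pooling $\mathsf{VS}$ outputs the multiset of row multisets of the stable color matrix, and $\mathsf{SV}$ does the same with columns. The six classes are $\mathsf{SWL(VS)}$, $\mathsf{SWL(SV)}$, $\mathsf{PSWL(VS)}$, $\mathsf{PSWL(SV)}$, $\mathsf{GSWL}$ and $\mathsf{SSWL}$, where the last two use $\mathsf{VS}$. All lie between $\mathsf{SWL(VS)}$ and $\mathsf{SSWL}$ (Zhang et al., 2023, Corollary 4.7).

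**Localized tests.** We use one weak and one strong test on $k$-tuples. Both output the multiset of stable colors. The test $\mathsf{LWL}(k)$ starts from the equality pattern of $\mathbf u$ and refines by the $k$ multisets
$$\{\!\{\chi(\mathbf u[i\to w]):w\in\mathcal N(u_i)\}\!\},\qquad i=1,\dots,k.$$
The ball test $\mathsf{BFWL}_r(k)$ starts from the isomorphism type of the subgraph induced by $\mathcal N^r(\mathbf u)$, with $\mathbf u$ marked. It refines by
$$\{\!\{(\chi(\mathbf u[1\to w]),\dots,\chi(\mathbf u[k\to w])):w\in\mathcal N^r(\mathbf u)\}\!\}.$$

**Definition 2.1.** A test $\mathsf A$ is *local of order $k$* if $\mathsf{LWL}(k)\preceq\mathsf A\preceq\mathsf{BFWL}_r(k)$ for some $r$. For any test $\mathsf A$, the problem $\mathrm{Equiv}(\mathsf A)$ asks whether two graphs, given as adjacency lists, are indistinguishable by $\mathsf A$.

The tests $\delta$-$k$-LWL and $\mathsf{SLFWL}(k)$ use the first and the second update, respectively, with $r=1$ and with the isomorphism type of $\mathbf u$ as initial color. Both are local of order $k$, since for $j\ne i$ the color of $\mathbf u[j\to w]$ records whether $w$ is adjacent to $u_i$. The test $\mathsf{SSWL}$ is local of order 2. It has the same colors as $\mathsf{LWL}(2)$, and $\mathsf{SSWL}\preceq\mathsf{SLFWL}(2)$ (Zhang et al., 2023, Theorem 5.2).

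**Machine model.** An algorithm is a deterministic word RAM. On inputs of length $n$ its words have $c\lceil\log_2(n+2)\rceil$ bits, where the constant $c$ depends on the machine. It has the usual load, store, jump, arithmetic, shift and Boolean instructions, each at unit cost.

The following benchmark comes from standard partition refinement (Appendix A). It bounds the cost of all iterations together.

**Proposition 2.2.** On graphs with at most $n$ vertices and $m$ edges, $\mathrm{Equiv}(\mathsf A)$ can be solved in time $O(nm\log n)$ for each of the six SWL classes, and in time $O(n^{k-1}m\log n)$ for $\delta$-$k$-LWL and $\mathsf{SLFWL}(k)$.

## 3. Time Complexity of SSWL and Localized WL

Our central result is a reduction from arbitrary polynomial-time computations. Throughout, $\Delta_k$ is a constant depending only on $k$.

**Theorem 3.1.** Fix $k\ge2$, $r\ge1$, and a language $\mathcal L$ decidable in time $\tilde O(n^a)$, where $a\ge1$. From a string $x$ of length $n$, one can compute in time $\tilde O(n+n^{a/k})$ two connected, uncolored graphs of maximum degree at most $\Delta_k$ such that:

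- if $x\in\mathcal L$, then $\mathsf{LWL}(k)$ distinguishes them;
- if $x\notin\mathcal L$, then $\mathsf{BFWL}_r(k)$ does not distinguish them.

For $a=k$ the reduction takes quasilinear time, and the time hierarchy theorem gives the following bound.

**Theorem 3.2.** For every $k\ge2$ there is a constant $c_k$ with the following property. If $\mathsf A$ is local of order $k$, then no algorithm solves $\mathrm{Equiv}(\mathsf A)$ in time $O(n^k/\log^{c_k}n)$, even on graphs of maximum degree at most $\Delta_k$.

Deterministic time is closed under complement, so Theorem 3.1 and Proposition 2.2 also identify the complexity class.

**Corollary 3.3.** On graphs of maximum degree at most $\Delta_k$, equivalence under $\delta$-$k$-LWL and under $\mathsf{SLFWL}(k)$ is complete for time $\tilde O(n^k)$ under quasilinear-time many-one reductions. For $k=2$, the same holds for $\mathsf{SSWL}$.

Theorem 3.2 applies to any deterministic graph representation with exactly the distinguishing power of $\mathsf{SSWL}$, because comparing two representations solves the equivalence problem. In particular, such a representation cannot be computed in time $O((nm)^{1-\varepsilon})$. The theorem makes no claim about randomized algorithms, networks of fixed depth, or tests outside Definition 2.1.

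## 4. Product Parity Systems

We now describe the equation systems that our graphs encode. For $\sigma\in\mathbb F_2^Y$ and $C\subseteq Y$, write $\sigma(C)=\sum_{y\in C}\sigma(y)$.

**Definition 4.1.** A *product parity system* consists of a finite set $Y$ of *sorts*, a family $\mathcal C$ of nonempty subsets of $Y$ called *constraints*, a map $\beta:\mathcal C\to\mathbb F_2$, and $k$ disjoint *tracks*. A track is a set of variables, each with a sort, covered by a family of nonempty *bags*. A bag $e$ has at most nine variables, whose sorts are distinct and form the set $Y(e)$. We require:

- **(P1)** Any $k$ or fewer of the equations $\sigma(C)=\beta(C)$ have a common solution $\sigma\in\mathbb F_2^Y$.
- **(P2)** A constraint properly contained in another is a singleton, and $\beta$ vanishes on singletons.
- **(P3)** $Y(e)\in\mathcal C$ for every bag $e$ on track 1.

The *size* of the system is its total number of sorts, constraints and bags.

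Such a system describes a much larger formula. An *unknown* is a $k$-tuple of variables of the same sort, one from each track. Let $\mathbf e=(e_1,\dots,e_k)$ consist of one bag from each track, and put $Y(\mathbf e)=\bigcap_iY(e_i)$. Each $y\in Y(\mathbf e)$ selects an unknown $\mathbf e[y]$. For each constraint $C\subseteq Y(\mathbf e)$, the formula contains the equation
$$\sum_{y\in C}\mathbf e[y]=\beta(C).\tag{1}$$

Let $K$ be the set of unknowns reached by unit propagation. That is, start with $K=\emptyset$, and whenever an equation with right-hand side 0 has exactly one unknown outside $K$, add that unknown. The system is *refuted* if some equation with right-hand side 1 has all its unknowns in $K$. It is *safe* if no equation with right-hand side 1 has any unknown in $K$.

**Theorem 4.2.** From a product parity system of size $s$, one can compute in time $\tilde O(s)$ connected graphs $G_0,G_1$ with $O(s)$ vertices and maximum degree at most $\Delta_k$ such that the following hold.

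1. If the system is safe, then $\mathsf{BFWL}_r(k)$ does not distinguish them.
2. If the system is refuted, then $\mathsf{LWL}(k)$ distinguishes them.
3. If $k=2$ and the system is refuted using only equations (1) with one fixed second bag, then $\mathsf{SWL(VS)}$ distinguishes them.

The proof is in Appendix B. Informally, an unknown is the sum of $k$ bits, one on each track, so reading it occupies all $k$ entries of a tuple. The extra vertex of a localized folklore test must stay near one of these entries, where it sees no more than a single bag or constraint.

## 5. From Random-Access Machines to Parity Systems

A *tree automaton* has states, final states, and transitions $\lambda(p_1,\dots,p_d)\to q$, where the symbol $\lambda$ has arity $d\le2$. A tree $\lambda(\tau_1,\dots,\tau_d)$ *reaches* $q$ if there is such a transition in which each $\tau_j$ reaches $p_j$. It is *accepted* if it reaches a final state. Given $k$ automata over a common alphabet, a tuple of states is *jointly reachable* if a single tree reaches each of its entries in the corresponding automaton. The size of an automaton counts its states, symbols and transitions.

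**Theorem 5.1.** Let $\mathcal L$ be as in Theorem 3.1. From $x$ one can compute in time $\tilde O(n+n^{a/k})$ a list of $k$ tree automata that accept a common tree if and only if $x\in\mathcal L$.

**Lemma 5.2.** From $k$ tree automata of total size $s$, one can compute in time $\tilde O(s)$ a product parity system of size $O(s)$. It is refuted if the automata accept a common tree, and safe otherwise.

Both statements are proved in Appendix C. Composing them with Theorem 4.2 proves Theorem 3.1.

## 6. The Five Weaker Classes

Part 3 of Theorem 4.2 extends hardness to the bottom of the hierarchy, although only conditionally.

**Theorem 6.1.** Let $\mathsf{SWL(VS)}\preceq\mathsf A\preceq\mathsf{BFWL}_r(2)$ and $0<\varepsilon<1$. Suppose that $\mathrm{Equiv}(\mathsf A)$ can be solved in time $O(n^{2-\varepsilon})$ on graphs of maximum degree at most $\Delta_2$. Then satisfiability of Boolean circuits with $\nu$ inputs and size $s$ can be decided in time $2^{(1-\varepsilon/2)\nu}s^{O(1)}$. In particular, the Strong Exponential Time Hypothesis fails.

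Under that hypothesis, all six classes therefore have time exponent 2 on sparse graphs. Giving up expressiveness does, however, allow a saving in memory.

**Proposition 6.2.** For each of the five classes other than $\mathsf{SSWL}$, the equivalence problem can be solved in polynomial time with $O(m)$ words of memory.

**Corollary 6.3.** Let $0<\varepsilon\le1$. Suppose that $\mathrm{Equiv}(\mathsf{SSWL})$ can be solved in polynomial time with $O(n^{2-\varepsilon})$ words on graphs of maximum degree at most $\Delta_2$. Then, for every $a\ge2$, every language decidable in time $T=n^a$ is decidable in polynomial time with $\tilde O(T^{1-\varepsilon/2})$ words.

The proofs are in Appendix D. We know of no simulation of the kind in Corollary 6.3. The square-root-space simulation of Williams (2025) concerns multitape Turing machines and does not keep the running time polynomial.

## 7. Discussions with prior works

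**Discussions with Curticapean et al. (2026).** This is the closest earlier result. For each $k\ge3$ and $\varepsilon>0$, it shows that no deterministic multitape Turing machine decides standard $k$-FWL equivalence in time $O(n^{k-1-\varepsilon})$. The classical upper bound is $O(n^{k+1}\log n)$ (Immerman and Lander, 1990).

Our proof shares its outline with theirs. Both compile a succinct parity system into graphs, read an unknown as a sum of $k$ bits, and make refinement imitate unit propagation. Their addresses are $k$-tuples with a checksum, which leaves about $n^{k-1}$ of them. Our construction exploits locality to use all $n^k$ tuples, works at $k=2$, and has bounded degree. We also simulate RAMs, the model in which Proposition 2.2 holds. These differences produce matching exponents for the localized tests. We do not improve their bound for standard $k$-FWL.

**Discussions with Heath et al. (2023) and Heath (2023).** These works show that circuits with cycles simulate RAMs with polylogarithmic overhead. We take two ideas from them: reducing general memory to read-once memory with a tree, and serving the reads with a dynamically routed permutation network. We give a full proof because we need an additional property. The wiring must be described by a few rules that act coordinatewise on a Boolean cube, so that it factors into $k$ small automata.

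**Discussions with Zhang et al. (2023).** Their Theorem 7.1 shows that $\mathsf{SSWL}$ is not the most expressive test of its cost. Corollary 3.3 shows that it is nevertheless as hard as any problem of that cost. For example, on bounded-degree graphs $\mathrm{Equiv}(\mathsf{SLFWL}(2))$ reduces to $\mathrm{Equiv}(\mathsf{SSWL})$ in quasilinear time. By their Proposition 8.1, Theorem 3.2 covers the equivalence relation of $\mathsf{ReIGN(2)}$. Theorem 6.1 and Proposition 6.2 cover those of $\mathsf{ESAN}$, $\mathsf{GNN\text{-}AK}$ and $\mathsf{SUN}$ under node marking.

## 8. Related Work

**Complexity of WL equivalence.** Grohe (1999) proved P-completeness in every fixed dimension using one-way switches. The doubled premises in our proof of Lemma 5.2 are a version of that idea. Berkholz et al. (2017) proved tight bounds for 1-WL within a class of partition refinement algorithms. OpenAI (2026) obtained an unconditional $n^{\Omega(k)}$ bound for sufficiently large $k$, including on word RAMs. Lower bounds on the number of iterations, such as that of Grohe et al. (2025), constrain the refinement process itself. Our graphs descend from the parity construction of Cai et al. (1992).

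**Lower bounds inside polynomial time.** Reductions from the time hierarchy theorem gave $n^{\Omega(k)}$ bounds for existential pebble games (Berkholz, 2013) and for intersections of $k$ tree automata (Swernofsky and Wehar, 2015). The proof of Theorem 6.1 uses the split-and-list method of Williams (2005).

**Subgraph GNNs.** Rattan and Seppelt (2023) study the vanilla test under the name $(1,1)$-WL. Its roots can be processed one at a time, and Proposition 6.2 extends this observation to tests whose subgraphs communicate. Zhang et al. (2024) characterize subgraph and localized tests by homomorphism counts. Bar-Shalom et al. (2024) view subgraph GNNs as message passing on a product graph, which is also the view behind Proposition 2.2.

## 9. Conclusion

On bounded-degree graphs, the quadratic cost of $\mathsf{SSWL}$ belongs to the equivalence relation itself. No deterministic algorithm improves on partition refinement by more than a polylogarithmic factor. The same holds for $\delta$-$k$-LWL and $\mathsf{SLFWL}(k)$ at every order.

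### 9.1 Open directions

**Regarding dense graphs.** Our bounds match when $m=O(n)$. For dense graphs, the time exponent of $\mathrm{Equiv}(\mathsf{SSWL})$ remains between 2 and 3.

**Regarding the weaker classes.** Can Theorem 6.1 be made unconditional? By Proposition 6.2, this would exhibit a problem that has a polynomial-time, linear-memory algorithm and yet needs nearly quadratic RAM time.

## References

- G. Bar-Shalom, B. Bevilacqua, H. Maron (2024). Subgraphormer: Unifying subgraph GNNs and graph transformers via graph products. *ICML*.
- C. Berkholz (2013). Lower bounds for existential pebble games and $k$-consistency tests. *Logical Methods in Computer Science* 9(4).
- C. Berkholz, P. Bonsma, M. Grohe (2017). Tight lower and upper bounds for the complexity of canonical colour refinement. *Theory of Computing Systems* 60.
- J.-Y. Cai, M. Fürer, N. Immerman (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.
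- A. Cardon, M. Crochemore (1982). Partitioning a graph in $O(|A|\log_2|V|)$. *Theoretical Computer Science* 19.
- S. Cook, R. Reckhow (1973). Time bounded random access machines. *Journal of Computer and System Sciences* 7.
- R. Curticapean, M. Liu, D. Neuen, T. Seppelt (2026). Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711.
- M. Grohe (1999). Equivalence in finite-variable logics is complete for polynomial time. *Combinatorica* 19.
- M. Grohe, M. Lichter, D. Neuen, P. Schweitzer (2025). Compressing CFI graphs and lower bounds for the Weisfeiler-Leman refinements. *Journal of the ACM*.
- D. Heath (2023). Parallel RAM from cyclic circuits. arXiv:2309.05133.
- D. Heath, V. Kolesnikov, R. Ostrovsky (2023). Tri-state circuits: A circuit model that captures RAM. *CRYPTO*.
- N. Immerman, E. Lander (1990). Describing graphs: A first-order approach to graph canonization. *Complexity Theory Retrospective*.
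- C. Morris, G. Rattan, P. Mutzel (2020). Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. *NeurIPS*.
- OpenAI (2026). Unconditional time lower bounds for Weisfeiler–Leman equivalence. Preprint, github.com/openai/math.
- G. Rattan, T. Seppelt (2023). Weisfeiler–Leman and graph spectra. *SODA*.
- J. Swernofsky, M. Wehar (2015). On the complexity of intersecting regular, context-free, and tree languages. *ICALP*.
- R. Williams (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348.
- R. Williams (2025). Simulating time with square-root space. *STOC*.
- B. Zhang, G. Feng, Y. Du, D. He, L. Wang (2023). A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. *ICML*; arXiv:2302.07090.
- B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang (2024). Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. *ICLR*.

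# Appendix

The proofs are arranged as follows.

- Appendix A proves the upper bound and derives Theorem 3.2 from Theorem 3.1.
- Appendix B constructs and analyzes the graphs of Theorem 4.2.
- Appendix C proves Lemma 5.2 and Theorem 5.1.
- Appendix D proves the results of Section 6.

## A. Proofs for Sections 2 and 3

**Proof of Proposition 2.2.** We use the following result. For a vertex-colored digraph with $N$ nodes and $M$ arcs, the coarsest refinement in which equally colored nodes have equally many out-neighbors of each color can be computed in time $O((N+M)\log N)$ (Cardon and Crochemore, 1982; Berkholz et al., 2017). A constant number of arc labels can be encoded by colored subdivision nodes.

For each input graph, create a node for every tuple, carrying its initial color. Represent each local or single-point aggregation by labeled arcs to the tuples it reads. Represent the global aggregation by an arc to a column node, which has arcs to all pairs in that column. For $\mathsf{SLFWL}(k)$, create a node $(\mathbf u,w)$ for each $w\in\mathcal N^1(\mathbf u)$, with an arc from $\mathbf u$ and an arc labeled $i$ to each $\mathbf u[i\to w]$. Auxiliary nodes have their own initial color.

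The two digraphs have size $O(n^{k-1}m)$. On tuple nodes, the stable partition of their disjoint union is the stable partition of the test. Pooling is done by sorting. ∎

The next lemma is the usual time hierarchy argument (Cook and Reckhow, 1973), adapted to our model.

**Lemma A.1.** Some language decidable in time $\tilde O(n^k)$ is not decidable in time $o(n^k)$.

*Proof.* On an input $x$ of length $n$, look for a prefix of at most $\log_2n$ bits that is a self-delimiting description of a machine, with its word-length constant in unary. Reject if there is none. Otherwise simulate that machine on $x$ for $n^k$ steps, keeping its memory in a binary trie, and accept exactly if it has not accepted.

Simulated words have $O(\log^2n)$ bits, so each step costs a fixed power of $\log n$. Any machine running in time $o(n^k)$ errs on its own description padded to a sufficient length. ∎

**Proof of Theorem 3.2.** Apply Theorem 3.1 to the language of Lemma A.1. The reduction takes time $O(n\log^bn)$, and this also bounds the number of vertices it produces. The exponent $b$ depends only on $k$, since $r$ affects only constant factors in the construction of Appendix B. Put $c_k=bk+1$. An algorithm as in the theorem would decide the language in time $O(n\log^bn+n^k/\log n)=o(n^k)$, a contradiction. ∎

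## B. Proof of Theorem 4.2

### B.1 The graphs and their properties

Let $\Omega=(\mathbb F_2^Y)^k$. For $x=(x_1,\dots,x_k)\in\Omega$, put $\sigma_x=x_1+\dots+x_k$. We build a base graph whose nodes are called *blocks* and whose edges are called *links*. Each block $b$ carries a linear map $\pi_b$ on $\Omega$, its *view*.

**Bags and hubs.** Every bag $e$ on track $i$ is a block with view $x_i|_{Y(e)}$. Every constraint $C$ has a block, its *hub*, with view $(x_1(C),\dots,x_k(C))$.

**Wires.** To *wire* a nonempty list of blocks with a linear form, take a path with one new block for each member of the list. Join each new block to its member by a path with $r$ further new blocks. All the new blocks have the given form as their view. We add two kinds of wires.

- For each variable of sort $y$ on track $i$, wire the bags containing it with $x_i(y)$. The new blocks are the *pins* of that variable.
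- For each track $i$ and constraint $C$, take the hub of $C$ and all bags $e$ on track $i$ with $C\subseteq Y(e)$, and wire them with $x_i(C)$. The new blocks are *ports* of $C$.

These pins and ports lie on track $i$. Hubs lie on no track.

**Blank blocks.** Let $b_1,\dots,b_M$ be the blocks constructed so far. Add a path $s_1,\dots,s_M$, and join $s_j$ to $b_j$ by a path with $r$ inner blocks. Attach one leaf to each $s_j$ and a second leaf to $s_1$. All these new blocks are *blank*: they have view 0 and lie on no track.

For $\epsilon\in\{0,1\}$, the vertices of $G_\epsilon$ are the pairs $(b,\xi)$ with $\xi\in\pi_b(\Omega)$, subject to
$$\xi_1+\dots+\xi_k=\epsilon\,\beta(C)\qquad\text{if $b$ is the hub of }C.$$
The ends $b,c$ of each link can be ordered so that $\pi_c=\rho\circ\pi_b$ for a linear map $\rho$. Join each vertex $(b,\xi)$ to $(c,\rho(\xi))$.

There are $O(s)$ blocks. The number of vertices in a block and the number of links at a block are bounded in terms of $k$, which gives $\Delta_k$. The graphs can be built in time $\tilde O(s)$ by sorting. Since $k\ge2$, every vertex has a neighbor in each block linked to its own. Blank blocks are single vertices, so both graphs are connected.

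**Lemma B.1.** Vertices of $G_0$ and $G_1$ with the same stable 1-WL color lie in the same block.

*Proof.* The attached leaves are the only vertices of degree one. Thus 1-WL recognizes the path $s_1,\dots,s_M$ and its end $s_1$. It then identifies each $s_j$, so a stable color determines the distances to all $s_j$. For a vertex other than a leaf, its block is determined by its unique nearest $s_j$ and its distance from that vertex. Leaves are determined by their neighbor, except for the two twin leaves at $s_1$. For this lemma we regard those twins as one block; it will be applied only to non-blank blocks. ∎

For $x\in\Omega$, define the *shift* $\tau_x(b,\xi)=(b,\xi+\pi_b(x))$. Linearity gives the following fact.

**Fact B.2.** Let $B$ be a set of blocks such that $\sigma_x(C)=\beta(C)$ whenever the hub of $C$ is in $B$. Then $\tau_x$ is an isomorphism between the subgraphs of $G_0$ and $G_1$ induced by $B$.

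We say that $b$ *dominates* $c$ if $c=b$, if $c$ is blank, or if $c$ lies on a wire that contains $b$ or is linked to the bag or hub $b$. In particular, a bag or hub is dominated only by itself.

**Lemma B.3.** For every block $b$, some block $b^+$ dominates all blocks within distance $r$ of $b$.

*Proof.* Suppose first that $b$ is not blank. A shortest path of length at most $r$ between non-blank blocks uses no blank block. Hence the non-blank blocks in the ball around $b$ form a connected set. Distinct bags or hubs are more than $2r$ apart, so this set contains at most one of them. If it contains one, all its other blocks lie on wires linked to that block, which we take as $b^+$. Otherwise the set lies on a single wire, and we take $b^+=b$.

Now let $b$ be blank. If its ball contains only blank blocks, take $b^+=b$. Otherwise $b$ lies on the path from some $s_j$ to $b_j$, and all non-blank blocks in its ball are within distance $r$ of $b_j$. Take $b^+=b_j^+$. ∎

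We identify a sort $y$ and a constraint $C$ with the linear forms $\sigma\mapsto\sigma(y)$ and $\sigma\mapsto\sigma(C)$. For a block $b$ on track $i$, let $F(b)$ be the space of forms whose value on $x_i$ is determined by $\pi_b(x)$. This space is spanned by $Y(e)$ for a bag $e$, by the sort for a pin, and by the constraint for a port.

A $k$-tuple $\mathbf b$ of blocks is *transversal* if it has one entry on each track. In that case, put $F(\mathbf b)=\bigcap_iF(b_i)$. If it has no port, we define the common sorts $Y(\mathbf b)$ and the unknowns $\mathbf b[y]$ as for bags, treating a pin as a bag with one variable.

### B.2 Safe systems

Assume that the system is safe. For each $k$-tuple $\mathbf b$ of blocks, define $S(\mathbf b)\subseteq\mathbb F_2^Y$ by the following equations.

- If $\mathbf b$ is not transversal, impose $\sigma(C)=\beta(C)$ for each constraint whose hub occurs in $\mathbf b$.
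- If $\mathbf b$ is transversal, impose $\sigma(C)=\beta(C)$ for each constraint $C\in F(\mathbf b)$. If it has no port, also impose $\sigma(y)=0$ for each $y\in Y(\mathbf b)$ with $\mathbf b[y]\in K$.

**Lemma B.4.** Every $S(\mathbf b)$ is nonempty. If $\mathbf b$ is transversal without ports, $y\in Y(\mathbf b)$ and $\mathbf b[y]\notin K$, then $\sigma(y)$ takes both values on $S(\mathbf b)$.

*Proof.* For non-transversal tuples, use (P1). A transversal tuple with a port has $\dim F(\mathbf b)\le1$, so at most one equation is imposed.

Now let $\mathbf b$ be transversal without ports, and consider a constraint $C\subseteq Y(\mathbf b)$. If $C=\{y\}$, then $\beta(C)=0$. Since every variable lies in a bag, the formula contains $\mathbf b[y]=0$, and so $\mathbf b[y]\in K$. This constraint therefore only repeats the equation $\sigma(y)=0$.

If $|C|\ge2$, then all entries of $\mathbf b$ are bags, and (P2) and (P3) give $C=Y(\mathbf b)$. There is thus at most one such constraint, and its equation (1) belongs to the formula. By the definition of $K$ and by safety, there are two possibilities. Either all its unknowns lie in $K$ and $\beta(C)=0$, or at least two lie outside $K$. In both cases the imposed equations are consistent and fix no coordinate whose unknown is outside $K$. ∎

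Write $\pi_{\mathbf b}=(\pi_{b_1},\dots,\pi_{b_k})$. Write $\mathbf b\ge\mathbf c$ if every entry of $\mathbf c$ is dominated by some entry of $\mathbf b$. The next lemma is the key step.

**Lemma B.5.** If $\mathbf b\ge\mathbf c$, then
$$\{\pi_{\mathbf c}(x):\sigma_x\in S(\mathbf b)\}=\{\pi_{\mathbf c}(x):\sigma_x\in S(\mathbf c)\}.$$

*Proof.* Let $W=\{\sigma_x:\pi_{\mathbf c}(x)=0\}$. For any set $S$, a view $\pi_{\mathbf c}(x)$ is attained by some $x'$ with $\sigma_{x'}\in S$ exactly when $\sigma_x\in S+W$. It therefore suffices to prove
$$S(\mathbf b)+W=S(\mathbf c)+W.\tag{2}$$

*Case 1: $\mathbf c$ is not transversal.* Every hub in $\mathbf c$ also occurs in $\mathbf b$, and a tuple containing a hub is not transversal. Hence $\emptyset\ne S(\mathbf b)\subseteq S(\mathbf c)$.

Some track $i$ has no entry in $\mathbf c$. Let $d$ be the difference of two elements of $S(\mathbf c)$, and define $x$ by $x_i=d$ and $x_j=0$ for $j\ne i$. Since $d(C)=0$ whenever the hub of $C$ occurs in $\mathbf c$, we have $\pi_{\mathbf c}(x)=0$. Thus $d\in W$, and (2) follows.

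*Case 2: $\mathbf c$ is transversal.* Now $W=\sum_iF(c_i)^\perp=F(\mathbf c)^\perp$. So (2) says that the forms in $F(\mathbf c)$ take the same joint values on $S(\mathbf b)$ and on $S(\mathbf c)$. If all entries of $\mathbf c$ are bags, then $\mathbf b$ is a reordering of $\mathbf c$ and there is nothing to prove. Otherwise $\dim F(\mathbf c)\le1$. Dimension zero is settled by nonemptiness, so let $f$ be the nonzero form in $F(\mathbf c)$.

- Suppose that $f$ is a constraint $C$. Then $f=\beta(C)$ on $S(\mathbf c)$. If $\mathbf b$ is transversal, then $F(\mathbf c)\subseteq F(\mathbf b)$, and the same equation holds on $S(\mathbf b)$. Otherwise $\mathbf b$ misses a track. The entry of $\mathbf c$ on that track must be a port dominated by a hub in $\mathbf b$. This port reads $f$, so the hub is that of $C$, and again $f=\beta(C)$ on $S(\mathbf b)$.
- Suppose that $f$ is not a constraint. Then $\mathbf c$ has no port, so it has a pin and $f$ is a sort $y$. Every entry of $\mathbf c$ is dominated by a bag or pin on the same track. Hence $\mathbf b$ is transversal without ports, and $\mathbf b[y]=\mathbf c[y]$. If this unknown is in $K$, then $f=0$ on both sets. Otherwise $f$ takes both values on both sets, by Lemma B.4. ∎

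**Proof of part 1.** Call a tuple $\mathbf u$ in $G_0$ and a tuple $\mathbf v$ in $G_1$ *related* if they lie over the same tuple of blocks $\mathbf b$ and $\mathbf v=\tau_x(\mathbf u)$ for some $x$ with $\sigma_x\in S(\mathbf b)$.

Given a related pair, put $\mathbf b^+=(b_1^+,\dots,b_k^+)$. Since $\mathbf b^+\ge\mathbf b$, Lemma B.5 lets us choose $x$ with $\mathbf v=\tau_x(\mathbf u)$ and $\sigma_x\in S(\mathbf b^+)$. Every hub within distance $r$ of an entry of $\mathbf b$ is an entry of $\mathbf b^+$. By Fact B.2, $\tau_x$ therefore maps $\mathcal N^r(\mathbf u)$ isomorphically onto $\mathcal N^r(\mathbf v)$. In particular, the initial colors agree.

Let $w\in\mathcal N^r(\mathbf u)$ lie in block $c$. For every $j$ we have $\mathbf b^+\ge\mathbf b[j\to c]$. By Lemma B.5, the tuples $\mathbf u[j\to w]$ and $\mathbf v[j\to\tau_x(w)]$ are related. The same bijection $\tau_x$ serves all $j$, so induction on the iteration shows that related tuples always have equal $\mathsf{BFWL}_r(k)$ colors.

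Finally, for each $\mathbf b$ choose $x$ with $\sigma_x\in S(\mathbf b)$. Then $\tau_x$ is a bijection between the tuples over $\mathbf b$ in the two graphs, and it pairs related tuples. The color multisets are equal. ∎

### B.3 Refuted systems

**Proof of part 2.** Call $\mathbf u$ in $G_0$ and $\mathbf v$ in $G_1$ *matched* if their stable $\mathsf{LWL}(k)$ colors agree. Aggregation in coordinate $i$ shows, by induction on the 1-WL iteration, that $u_i$ and $v_i$ then have the same stable 1-WL color. By Lemma B.1, a tuple over non-blank blocks can be matched only to a tuple over the same blocks.

For a vertex $u=(b,\xi)$ on a track and $f\in F(b)$, let $f(u)$ be the value of $f$ specified by $\xi$. We say that a transversal tuple $\mathbf b$ *forces* $f=\alpha$, where $f\in F(\mathbf b)$, if every matched pair over $\mathbf b$ satisfies
$$\sum_{i=1}^k\bigl(f(u_i)+f(v_i)\bigr)=\alpha.$$
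The equations forced by a fixed tuple are closed under addition.

*Moving along a link.* Suppose that $\mathbf b$ forces $f=\alpha$, that $c$ is linked to $b_i$ on the same track, and that $f\in F(c)$. Then $\mathbf b[i\to c]$ also forces $f=\alpha$. Indeed, take a matched pair over $\mathbf b[i\to c]$ and a neighbor $w$ of $u_i$ in $b_i$. By stability, $v_i$ has a neighbor $w'$ such that $\mathbf u[i\to w]$ and $\mathbf v[i\to w']$ are matched. This pair lies over $\mathbf b$, and adjacency gives $f(w)=f(u_i)$ and $f(w')=f(v_i)$.

*Starting at a hub.* Let $\mathbf b$ consist of the $k$ ports linked to the hub of $C$. A tuple $\mathbf u$ over $\mathbf b$ in $G_\epsilon$ has a common neighbor in the hub exactly when $\sum_iC(u_i)=\epsilon\beta(C)$. Matched tuples agree on whether such a neighbor exists. To see this, move the entries of one tuple to their common neighbor one at a time. The matching moves in the other graph end in a tuple of equal hub vertices, because colors record equality. Hence $\mathbf b$ forces $C=\beta(C)$. Moving along the ports, every tuple of bags $\mathbf e$ with $C\subseteq Y(\mathbf e)$ forces $C=\beta(C)$.

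*Propagation.* We claim that $\mathbf e$ forces $y=0$ whenever $\mathbf e[y]\in K$. Use induction on the order in which unknowns enter $K$. Suppose that $\mathbf e[y]$ enters through the equation of $C$ at $\mathbf e'$. Then $\mathbf e'$ forces $C=0$, and by induction it forces $y'=0$ for all other $y'\in C$. It therefore forces $y=0$. On each track, $e_i$ and $e'_i$ contain the same variable of sort $y$. Moving along its pins transfers the equation to $\mathbf e$.

In a refuted system, some $\mathbf e$ consequently forces both $C=0$ and $C=1$. No matched pair lies over $\mathbf e$, so $G_0$ has a color that $G_1$ lacks. ∎

**Proof of part 3.** Let $e$ be the fixed bag on track 2, and suppose that $\mathsf{SWL(VS)}$ does not distinguish the graphs. Choose a vertex $a$ of $G_0$ in block $e$. Some vertex $a'$ of $G_1$ has the same row multiset. These rows are the stable 1-WL colorings of $G_0$ with $a$ marked and of $G_1$ with $a'$ marked. The marked vertices must have the same color, so $a'$ also lies in $e$.

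Now call $(u,a)$ and $(v,a')$ matched if $\chi(a,u)=\chi(a',v)$, and define forcing for tuples $(b,e)$ as above. Moving the first entry along a link is valid by the same proof.

Let $C\subseteq Y(e)$ be a constraint, and put $d=C(a)+C(a')$. Consider equally colored vertices $u,v$ in the port of $C$ linked to $e$. Their color records adjacency to the marked vertex, so $C(u)+C(v)=d$. By stability, this relation passes along the wire. Equally colored vertices in the hub therefore differ by $d$ in their second coordinate, and hence by $d+\beta(C)$ in their first. Continuing along the wire on track 1 shows that $(e_1,e)$ forces $C=\beta(C)$ whenever $C\subseteq Y(e_1)$.

The propagation argument now needs to move only the first entry. It gives a block $e_1$ containing no equally colored vertices of the two marked graphs. This contradicts the equality of the row multisets. ∎

## C. Proofs for Section 5

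### C.1 From automata to parity systems

**Proof of Lemma 5.2.** The sorts are $X$, $z_1,\dots,z_k$, and $y^\lambda_0,\dots,y^\lambda_{2d}$ for each symbol $\lambda$ of arity $d$. The constraints are:

- $\{X,y^\lambda_j\}$ for $0\le j\le2d$;
- $\{y^\lambda_0,\dots,y^\lambda_{2d}\}$;
- the $k+1$ edges of the cycle $X,z_1,\dots,z_k,X$.

Put $\beta(\{z_1,z_2\})=1$, and let $\beta$ be zero elsewhere.

Track $i$ is built from automaton $i$, after deleting the nonfinal states that occur in no transition. Each state is a variable of sort $X$. A transition $t:\lambda(p_1,\dots,p_d)\to q$ contributes variables $t_j$ of sort $y^\lambda_j$ and the bags
$$\{t_0,\dots,t_{2d}\},\qquad\{q,t_0\},\qquad\{p_{\lceil j/2\rceil},t_j\}\quad(1\le j\le2d).$$
A final state $q$ contributes variables $q_1,\dots,q_k$ of sorts $z_1,\dots,z_k$. Its bags are the edges of the cycle $q,q_1,\dots,q_k,q$.

Conditions (P2) and (P3) are immediate. For (P1), consider at most $k$ constraints. If $\{z_1,z_2\}$ is not among them, take $\sigma=0$. Otherwise some other cycle edge is missing. Deleting that edge and $\{z_1,z_2\}$ splits the cycle into two paths. Set $\sigma=1$ on the path avoiding $X$, and $\sigma=0$ on all other sorts.

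Every jointly reachable tuple of states belongs to $K$, by induction on a tree reaching it. Indeed, let $t^1,\dots,t^k$ be the transitions used at the root, and write $\mathbf t_j=(t^1_j,\dots,t^k_j)$. Propagation passes from the premise tuples to $\mathbf t_1,\dots,\mathbf t_{2d}$, then to $\mathbf t_0$, and then to the conclusion tuple. If a tuple of final states is jointly reachable, propagation continues in both directions around the cycle and reaches the sorts $z_1$ and $z_2$. The system is then refuted.

Suppose instead that no tuple of final states is jointly reachable. Let $K'$ consist of:

- the jointly reachable tuples of states;
- the unknowns $\mathbf t_j$ with $j\ge1$ whose $\lceil j/2\rceil$-th premise tuple is jointly reachable;
- the unknowns $\mathbf t_0$ whose conclusion tuple is jointly reachable.

An equation for $\{X,y^\lambda_j\}$ has both or neither of its unknowns in $K'$. An equation for $\{y^\lambda_0,\dots,y^\lambda_{2d}\}$ has all its unknowns in $K'$ if all premise tuples are jointly reachable. Otherwise it has at least two outside $K'$, because each premise is represented twice. A cycle equation has both of its unknowns outside $K'$. Thus propagation never leaves $K'$, and the system is safe. ∎

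### C.2 Reading every record at most once

We turn to Theorem 5.1. Fix a machine for $\mathcal L$, an easily computed time bound $T=\tilde O(n^a)$ with $T\ge n$, and an input $x=x_0\cdots x_{n-1}$. Call a string or circuit *small* if its size is $(\log n)^{O(1)}$. All small circuits below can be constructed from $n$ in polylogarithmic time.

**Lemma C.1.** There are $h=O(\log n)$, a multiple $L$ of $k$ with $2^L=O(T\log n)$, small circuits $A,\Phi$, and a small string $s_0$ computable from $n$ in polylogarithmic time, with the following properties. Put $T_0=2^{L-1}$, and let $s_p$ be the zero string for $T_0\le p<2^L$. Let $i_t=x_{\lfloor t/h\rfloor}$ for $t<nh$, and $i_t=0$ otherwise. The recurrence
$$a_t=A(s_t),\qquad s_{t+1}=\Phi(s_t,s_{a_t},i_t)$$
defines $s_t$ and $a_t\in[0,2^L)$ for all $t<T_0$, and:

1. the addresses $a_t$ are distinct, and each satisfies $a_t\le t$ or $a_t\ge T_0$;
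2. $s_t$ contains $t$ for $t<T_0$;
3. a designated bit is set in some $s_t$ if and only if $x\in\mathcal L$.

*Proof.* Let $\omega=O(\log n)$ be the word length. A state $s_t$ contains the time, the machine's registers and program counter, a workspace of $O(\log^2n)$ bits, and a field called its *record*.

The machine's memory is a binary trie of depth $\omega$ whose nodes are records of states computed so far. A leaf holds a word. An inner node holds the creation times of its children, with a null pointer for an all-zero subtree. The current state holds a pointer to the root.

To load or store a word, follow the path from the root to its leaf, reading each existing node into the workspace. Then create a fresh copy of this path from the bottom up, one record per step, and update the root pointer. All records that were read are now unreachable, so none is read twice.

Pad each simulated instruction to exactly $h=O(\omega)$ steps. Begin with $n$ store instructions that load the input from the stream $i_t$. A step that needs no record uses the address $T_0+t$. After the machine halts, the simulation records the answer and idles. Every step is computed by a small circuit. Take the least multiple $L$ of $k$ for which $T_0$ exceeds the number of steps needed. ∎

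### C.3 Routing the reads on a cube

Identify $[0,2^L)$ with $\{0,1\}^L$. We route request $t$ from the point $t$ to the point $a_t$, along a route that depends only on $a_0,\dots,a_t$.

For $0\le\ell\le L$, let $\rho_\ell(t)$ be the number of $t'<t$ such that $a_{t'}$ and $a_t$ have the same $\ell$ leading bits. The addresses are distinct, so $\rho_\ell(t)<2^{L-\ell}$. Let $P_\ell(t)$ consist of these $\ell$ bits followed by $\rho_\ell(t)$, written with $L-\ell$ bits. Each map $P_\ell$ is injective, with $P_0(t)=t$ and $P_L(t)=a_t$.

For $\ell<L$ and $0\le j\le L-\ell$, obtain $P_{\ell,j}(t)$ from $P_\ell(t)$ by replacing its lowest $j$ bits with those of $P_{\ell+1}(t)$. These points lead from $P_\ell(t)$ to $P_{\ell+1}(t)$, changing at most one bit at a time.

**Lemma C.2.** If $t'<t$ and the addresses $a_{t'},a_t$ agree in their $(\ell+1)$-st leading bit, then $P_{\ell,j}(t')\ne P_{\ell,j}(t)$.

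*Proof.* For $j=L-\ell$, this is the injectivity of $P_{\ell+1}$. Let $j<L-\ell$, and suppose that the points coincide. Then the addresses share their $\ell+1$ leading bits. Also, $\rho_\ell(t)$ and $\rho_\ell(t')$ agree outside their lowest $j$ bits. Hence
$$0<\rho_{\ell+1}(t)-\rho_{\ell+1}(t')\le\rho_\ell(t)-\rho_\ell(t')<2^j.$$
But $\rho_{\ell+1}(t)$ and $\rho_{\ell+1}(t')$ agree in their lowest $j$ bits, so their difference is divisible by $2^j$. This is a contradiction. ∎

We implement the recurrence by a *cube program*. Every point has the same polylogarithmic set of registers, each either empty or holding a small string. An instruction specifies a subcube $B$, a shift $\delta$, at most three source registers, a target register and a small circuit. It applies at each $p\in B$ where the sources are filled. Given their contents, the circuit either declines or produces a value for the target register at $p\oplus\delta$. Nothing is ever erased.

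A move from $p$ to $p+1$ needs at most $L$ instructions, since it is a fixed shift on the subcube of points ending in $01^j$.

The registers are $S$ for states, $I$ for input bits, $N_\ell$ for counters, and $Q_\ell$ and $U_{\ell,j,b}$ for packets, where $b\in\{0,1\}$. There are also primed copies of the packet registers. The *packet* of request $t$ contains $a_t$ and the points $P_0(t),P_1(t),\dots$ computed so far. The instructions are as follows.

1. Write $s_0$ to $S$ at point 0, and the zero string to $S$ at all $p\ge T_0$. Write $i_p$ to $I$ at every $p$. Write $(0,0)$ to $N_\ell$ wherever the lowest $L-\ell$ bits are zero.
2. At $p<T_0$, use $S$ to create the packet of request $p$ in $Q_0$.
3. For $\ell<L$, suppose that $Q_\ell$ and $N_\ell=(c_0,c_1)$ are filled at $p$. Let $b$ be the $(\ell+1)$-st leading bit of the packet's address. Compute $P_{\ell+1}$ using $\rho_{\ell+1}=c_b$, and write the extended packet to $U_{\ell,0,b}$. Unless the lowest $L-\ell$ bits of $p$ are all ones, write the counter pair with $c_b$ increased by one to $N_\ell$ at $p+1$.
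4. For $j<L-\ell$, copy a packet from $U_{\ell,j,b}$ to $U_{\ell,j+1,b}$. Flip the $(j+1)$-st lowest bit of the point exactly if $P_\ell$ and $P_{\ell+1}$ differ there. Copy a packet in $U_{\ell,L-\ell,b}$ to $Q_{\ell+1}$.
5. Where $Q_L$ and $S$ are filled, attach the content of $S$ to the packet and write it to $Q'_L$. It then retraces its route through the primed registers to $Q'_0$. Every choice on the way back is determined by the packet.
6. At $p<T_0-1$, apply $\Phi$ to $S$, the answer in $Q'_0$, and $I$. Write the result to $S$ at $p+1$.

The input uses $nh$ instructions whose subcubes are single points. The interval $[nh,2^L)$ is a union of at most $L+1$ subcubes. Thus there are only polylogarithmically many other instructions.

**Lemma C.3.** No register ever receives two different values, and $S$ eventually holds $s_p$ at every point $p$.

*Proof.* Consider the following intended contents. The registers $S$ and $I$ hold $s_p$ and $i_p$. The packet of request $t$ occupies $Q_\ell$ at $P_\ell(t)$ and $U_{\ell,j,b}$ at $P_{\ell,j}(t)$, where $b$ is the $(\ell+1)$-st leading bit of $a_t$. Its answer occupies the corresponding primed registers. At the point with $\ell$-bit prefix $\alpha$ and suffix $\rho$, the register $N_\ell$ counts the next bits 0 and 1 among the first $\rho$ addresses with prefix $\alpha$, provided that there are at least $\rho$ such addresses. All other registers are empty.

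By Lemma C.2 and the injectivity of $P_\ell$, this assigns at most one value to each register. Applied to intended contents, each instruction produces only intended contents. Hence no other value is ever written.

For progress, use induction on $t$. Suppose that $s_0,\dots,s_t$ have been written and all earlier requests have been routed. At each level, the counter needed by request $t$ is either an initial counter or is supplied by the preceding request with the same prefix. The packet therefore reaches $a_t$. The register $S$ there is filled, by property 1 of Lemma C.1. The answer returns to $t$, and $s_{t+1}$ is written if $t<T_0-1$. ∎

### C.4 Factoring the program into automata

**Proof of Theorem 5.1.** We first replace instructions by inference rules. Introduce a predicate $[R,j,b]$, meaning that bit $j$ of register $R$ equals $b$. For each instruction and each gate $g$ of its circuit, introduce private predicates $[g,0]$ and $[g,1]$.

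We may assume that gates have fan-in at most two, and that a gate $g_*$ has value 1 exactly when the circuit does not decline. By adding redundant gates, make every source bit feed into $g_*$. At the points of the instruction's subcube, use these rules:

- $[R,j,b]\Rightarrow[g,b]$ if the input gate $g$ reads bit $j$ of $R$;
- $\Rightarrow[g,b]$ if $g$ is the constant $b$;
- $[g',b'],[g'',b'']\Rightarrow[g,g(b',b'')]$ if $g$ has inputs $g',g''$, and likewise for unary gates;
- $[g_*,1],[g,b]\Rightarrow[R,j,b]$ if $g$ is the $j$-th output and $R$ is the target.

Only the last kind of rule shifts its conclusion, by the instruction's $\delta$. The fact $[g_*,1]$ can be derived at a point only after a value for every source bit has been derived there. By induction and Lemma C.3, the derivable register facts are exactly the bits written by the program. Thus $x\in\mathcal L$ if and only if the predicate stating that the designated bit of $S$ is 1 is derivable at some point.

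Split each point into $k$ segments $p=(p_1,\dots,p_k)$ of length $L/k$. Subcubes factor as $B=B_1\times\dots\times B_k$, and shifts act on each segment separately. Give every rule its own symbol $\lambda$. If it has premises $P_1,\dots,P_d$, conclusion $P$, subcube $B$ and shift $\delta$, give automaton $i$ the transitions
$$\lambda\bigl((P_1,p_i),\dots,(P_d,p_i)\bigr)\to(P,p_i\oplus\delta_i),\qquad p_i\in B_i.$$
Its states are the pairs that occur in these transitions. Those with the accepting predicate are final.

The root symbol of a tree determines the predicate of every state that it reaches. Induction on trees now shows that the jointly reachable tuples are exactly the tuples $((P,p_1),\dots,(P,p_k))$ for which $P$ is derivable at $p$. The automata therefore accept a common tree exactly when $x\in\mathcal L$.

In each automaton, $\tilde O(n)$ rules contribute one transition each, and polylogarithmically many rules contribute at most $2^{L/k}$ each. The total size and construction time are $\tilde O(n+T^{1/k})=\tilde O(n+n^{a/k})$. ∎

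## D. Proofs for Section 6

**Proof of Theorem 6.1.** Assume that $\nu$ is even, that inputs count towards the size $s$, and that all other gates are binary. Write an assignment as $(\gamma,\alpha)$ with $\gamma,\alpha\in\{0,1\}^{\nu/2}$. The alphabet has a nullary symbol $\lambda_\gamma$ for each $\gamma$ and one binary symbol $\mu$.

Automaton 2 has the states $\gamma$, all final, and the transitions $\lambda_\gamma\to\gamma$ and $\mu(\gamma,\gamma)\to\gamma$. Automaton 1 has the following transitions, for all $\gamma$, $\alpha$ and bits $b,b',b''$:

- $\lambda_\gamma\to\top$;
- $\lambda_\gamma\to(g,\gamma_g)$ and $\mu((g,b),(g,b))\to(\alpha,g,b)$ for each input $g$ in the first half;
- $\mu(\top,\top)\to(\alpha,g,\alpha_g)$ for each input $g$ in the second half;
- $\mu((\alpha,g',b'),(\alpha,g'',b''))\to(\alpha,g,g(b',b''))$ for each gate $g$ with inputs $g',g''$.

Its final states are the states $(\alpha,g_{\mathrm{out}},1)$, where $g_{\mathrm{out}}$ is the output gate. By induction over the circuit, $((\alpha,g,b),\gamma)$ is jointly reachable exactly when $g$ has value $b$ under $(\gamma,\alpha)$. The automata have size $O(2^{\nu/2}s)$ and accept a common tree exactly when the circuit is satisfiable.

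Apply the construction of Lemma 5.2. On track 2, each $\gamma$ gives nine variables of distinct sorts: the state, one variable for its nullary transition, five for its binary transition, and two for its cycle. Add a bag $e_\gamma$ containing these nine variables. Conditions (P1)–(P3) are unaffected. Every constraint contained in $Y(e_\gamma)$ is already the sort set of a bag inside $e_\gamma$, so the formula (1) is unchanged.

If the circuit is unsatisfiable, the system is safe. If $(\gamma,\alpha)$ satisfies it, the system is refuted using only equations with second bag $e_\gamma$. By parts 1 and 3 of Theorem 4.2, one instance of $\mathrm{Equiv}(\mathsf A)$ with $O(2^{\nu/2}s)$ vertices decides satisfiability. ∎

**Proof of Proposition 6.2.** Let $\gamma$ be a vertex coloring of the two graphs. Let $\psi_\gamma(u,v)$ be the stable 1-WL color of $v$ when its graph has initial coloring $\gamma$ and $u$ is marked. We store only $\gamma$. An equality $\psi_\gamma(u,v)=\psi_\gamma(u',v')$ can be tested with $O(m)$ words by running 1-WL on two marked copies. Given this test, multisets and multisets of multisets can be compared in polynomial time by counting occurrences, using a constant number of counters.

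Start with a constant $\gamma$. For vanilla SWL, leave it unchanged. For $\mathsf{PSWL}$, repeatedly refine $\gamma(v)$ by $\psi_\gamma(v,v)$. For $\mathsf{GSWL}$, repeatedly refine it by the column multiset $\{\!\{\psi_\gamma(u,v):u\}\!\}$. The partition stops changing after at most $2n$ rounds.

Let $\chi$ be the stable coloring of the test. If $\chi(u,v)$ determines $\gamma(v)$, then stability under local aggregation shows that it determines $\psi_\gamma(u,v)$. Stability under the additional aggregation then shows that it determines the next value of $\gamma(v)$. By induction, $\chi$ refines the final $\psi_\gamma$.

Conversely, the final $\psi_\gamma(u,v)$ determines $\gamma(v)$, which determines the value of the additional aggregation. Thus $\psi_\gamma$ is stable under the test and refines its initial coloring, so it refines $\chi$. The two partitions coincide, and either pooling can be evaluated by counting as above. ∎

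**Proof of Corollary 6.3.** Theorem 3.1 with $k=2$ produces graphs with $\tilde O(T^{1/2})$ vertices, using $\tilde O(T^{1/2})$ time and words. The assumed algorithm decides their equivalence in polynomial time with $\tilde O(T^{1-\varepsilon/2})$ words. Since $\varepsilon\le1$, this bound also covers the memory used by the reduction. ∎
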